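\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage[body={15cm,24cm}]{geometry}
\usepackage{mathrsfs,amssymb,longtable}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Generic Sparsity of Optimal Mean-Field Controls]{Generic Sparsity of Optimal Mean-Field Controls outside a Set of Codimension One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper we ask whether a bound on the total amount of control really makes the optimal strategies of a mean-field problem sparse. We consider smooth control-affine dynamics with nonlocal interactions, a compactly supported initial measure, an instantaneous or cumulative budget, and exit costs such as a smooth functional or the squared Wasserstein distance from a target. We prove that, for a Baire-generic running potential, every optimal control is at almost every time either zero or saturated, except on a countably rectifiable set of codimension one. The same holds for a generic drift when the control effort is part of the cost, and for the Cucker--Smale alignment problem. The exceptional set cannot be removed: for an open set of one-dimensional problems, every optimal strategy gathers a uniformly distributed population into a point and then acts on all of it at half strength. The proof rests on a rectifiability theorem for the singular arcs of finite-dimensional Bolza problems.
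\end{abstract}

\maketitle

\section{Introduction}

Optimal control problems for the continuity equation describe a planner who steers a population too large to be followed agent by agent. In many applications the planner can reach only a small part of the population at a time, and this has led to the study of \emph{sparse} strategies.
\par\medskip\par
In \cite{CFPT}, sparse controls for finitely many Cucker--Smale agents are obtained by means of an $\ell^1$ constraint. At the mean-field level, sparsity can be built into the model, by acting through finitely many leaders \cite{FPR,SDL} or on a region of small mass \cite{PRT}. Alternatively, one allows an action on everybody and bounds or penalizes its $L^1$ norm, as in \cite{FS,CMP}. This gives convex constraints, but the sparsity of the minimizers then has to be proved.
\par\medskip\par
In \cite{CMP}, Cavagnari, Marigonda and Piccoli consider a population $\mu_t$ driven by a control $u(t,x)$ with values in a compact convex set $U\ni0$. They bound the \emph{effort} either at each instant or cumulatively:
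\begin{equation}\label{eq:budget}
\theta(t):=\int|u(t,x)|\,d\mu_t(x)\le\alpha,\qquad\int_0^T\theta(t)\,dt\le\beta.
\end{equation}
They obtain optimal trajectories and a Hamilton--Jacobi--Bellman equation. They also observe that \eqref{eq:budget} does not distinguish a strong action on few agents from a weak action on many. In Section 8 of their paper they single out the choice between \emph{concentrating} and \emph{spreading} the effort as a main problem, and they propose to study it for interacting agents.
\par\medskip\par
First order conditions, such as those of \cite{BR}, do not settle this question, because they are silent on the agents for which the benefit of the control equals its marginal cost. In finite dimension these agents follow \emph{singular arcs}. Such arcs are excluded by a normality assumption in \cite{NQN}, and their optimality for $L^1$ costs is analyzed in \cite{CCC,ABM}. The genericity results of \cite{CJT,BS} describe individual trajectories. For a population one needs to know how large a set of agents can be singular \emph{at the same time}. We are not aware of an earlier general bound on this set.
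\par\medskip\par
In this paper we give a sharp bound. We minimize
\begin{equation}\label{eq:cost}
\mathscr J=\int_0^T\Big[\iint L(x,x')\,d\mu_t(x)\,d\mu_t(x')+\kappa\,\theta(t)\Big]dt+\mathscr G(\mu_T),\qquad\kappa\ge0,
\end{equation}
under \eqref{eq:budget}, along the solutions in $\mathbb R^d$ of
\begin{equation}\label{eq:cont}
\partial_t\mu_t+\mathrm{div}\Big(\Big[f_0(x)+\int K(x,x')\,d\mu_t(x')+A(x)u(t,x)\Big]\mu_t\Big)=0.
\end{equation}
The data are smooth, the vector fields grow at most linearly, $A$ does not vanish, and $\mu_0$ has compact support. The exit cost $\mathscr G$ is \emph{regular} in the sense of Definition \ref{def:regular}, which includes squared Wasserstein distances but not exact terminal constraints. The control is only Borel measurable. Under these assumptions our results are the following:
\begin{itemize}
\item if the system is \emph{nonflat} and $\kappa>0$, or if it is \emph{strongly nonflat} (Definition \ref{def:flat}), then for every optimal trajectory there are countably $(d-1)$-rectifiable sets $\Sigma_t$ such that
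\[u(t,x)\in\{0\}\cup\partial U\qquad\text{for a.e. $t$ and $\mu_t$-a.e. }x\notin\Sigma_t\]
(Theorem \ref{thm:main}). When $U$ is the unit ball, the controlled mass outside $\Sigma_t$ is therefore at most $\alpha$;
\item a Baire-generic drift makes the system nonflat, and a Baire-generic running potential makes it strongly nonflat (Theorem \ref{thm:generic}). For some alignment and opinion models these conditions can be checked by hand;
\item the sets $\Sigma_t$ can carry the whole mass even when $\mu_0$ is absolutely continuous. For $d=1$ this happens on an open set of data (Theorem \ref{thm:cluster}), and the dimension $d-1$ is attained for every $d$.
\end{itemize}
Thus, in the generic situations just described, it is never optimal to spread a weak action over a diffuse population. A weak action can be optimal only on agents lying on countably many Lipschitz hypersurfaces.
\par\medskip\par
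The proof first replaces \eqref{eq:budget} by a price $\lambda(t)$, for which almost every agent solves a classical Bolza problem with value function $\Phi$. This step follows ideas familiar from potential mean field games \cite{LL} and from Whittle's relaxation \cite{Whi}. On the singular agents $\nabla\Phi$ satisfies two first order equations. If $\Phi$ were of class $C^2$, their incompatibility would confine these agents to hypersurfaces. But $\Phi$ is only semiconcave, and even for $C^{1,1}$ functions sets of this kind can have almost full dimension \cite{Bal}.

The missing information comes from optimality. A singular agent can increase or decrease its control at no first order cost. A variation in the spirit of Goh \cite{Goh} then prescribes the quadratic upper bound for $\Phi$ in the direction of the control. This allows us to use Minty's parametrization of monotone sets \cite{Min}, as is done for optimal plans in \cite{MPW}, in one dimension less.
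\par\medskip\par
The paper is structured as follows: Section \ref{sec:prelim} collects notation and known facts; Section \ref{sec:setting} describes the problem; Section \ref{sec:rect} contains the finite-dimensional rectifiability results; in Section \ref{sec:sparse} we prove the sparsity and genericity theorems, and in Section \ref{sec:cluster} their sharpness. Sections \ref{sec:time} and \ref{sec:appl} deal with minimum time, advertising and alignment. Appendix \ref{sec:mech} extends the theory to mechanical systems, and Appendix \ref{sec:basic} records some standard estimates.

\section{Preliminaries and notation}\label{sec:prelim}

Our notation is listed below.
{\small\begin{longtable}{ll}
$\mathscr P_c(\mathbb R^d)$&the compactly supported probability measures on $\mathbb R^d$;\\
$W_1,\ W_2$&the Wasserstein distances;\\
$\mathcal T_G(\mu,\nu)$&the minimum of $\int G\,d\gamma$ over the couplings $\gamma$ of $\mu$ and $\nu$;\\
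$C_b^\infty$&the Fr\'echet space of smooth maps bounded with all their derivatives;\\
$\mathbf e_j$&the $j$-th vector of the canonical basis;\\
$\chi_E,\ \mathscr L^d$&the characteristic function of $E$ and the Lebesgue measure;\\
$z=(x,p)$&a point of the phase space $\mathbb R^{2d}$;\\
$X_h$&the Hamiltonian vector field $(\nabla_ph,-\nabla_xh)$, acting on functions\\
&as a derivation, so that $X_hF=-X_Fh$.
\end{longtable}}

\begin{definition}[Rectifiable sets]
A subset of a Euclidean space is \emph{countably $(d-1)$-rectifiable} if it is contained in a countable union of Lipschitz images of $\mathbb R^{d-1}$. For $d=1$ this means that it is at most countable.
\end{definition}

We use the following classical facts.
\begin{enumerate}
\item[(F1)] \emph{Superposition principle} \cite[Theorem 8.2.1]{AGS}. A narrowly continuous solution of the continuity equation with a bounded Borel velocity is the family of time marginals of a probability measure concentrated on the integral curves of that velocity.
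\item[(F2)] \emph{Kantorovich duality} \cite[Chapter 1]{San}. If $c$ is continuous on the product of two compact sets carrying $\mu$ and $\nu$, there are continuous $\varphi,\psi$ with $\varphi(x)+\psi(y)\le c(x,y)$ and $\int\varphi\,d\mu+\int\psi\,d\nu=\mathcal T_c(\mu,\nu)$.
\item[(F3)] \emph{Semiconcave functions} \cite[Chapters 2 and 4]{CS}. The infimum of a family of functions on $\mathbb R^d$ which is bounded in $C^2$ on every ball is locally semiconcave. It is differentiable outside a countably $(d-1)$-rectifiable set.
\end{enumerate}

\section{Setting of the problem and preliminary results}\label{sec:setting}

\begin{definition}[Standing assumptions]
We fix $T>0$, $\kappa\ge0$, $\alpha,\beta\in\,]0,+\infty]$, $\mu_0\in\mathscr P_c(\mathbb R^d)$, a map $\mathscr G:\mathscr P_c(\mathbb R^d)\to\mathbb R$, and a compact convex set $U\subset\mathbb R^m$ containing $0$. The \emph{system} $(f_0,A,K,L)$ consists of $C^\infty$ maps $f_0,\dots,f_m:\mathbb R^d\to\mathbb R^d$, $K:\mathbb R^{2d}\to\mathbb R^d$ and $L:\mathbb R^{2d}\to\mathbb R$ such that
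\begin{enumerate}
\item $f_0,\dots,f_m$ and $K$ have at most linear growth;
\item the matrix $A(x):=(f_1(x),\dots,f_m(x))$ is nonzero for every $x$.
\end{enumerate}
The elements of $\mathrm{int}\,U\setminus\{0\}$ are called \emph{intermediate} controls, and those of $\partial U$ \emph{saturated} controls.
\end{definition}

\begin{definition}[Feasible trajectories]
Let $\boldsymbol\mu=\{\mu_t\}_{t\in[0,T]}$ be a narrowly continuous curve issuing from $\mu_0$, with supports in a common ball, and let $u:[0,T]\times\mathbb R^d\to U$ be Borel. The pair $(\boldsymbol\mu,u)$ is \emph{feasible} if \eqref{eq:cont} holds in the sense of distributions and its effort $\theta$ belongs to
\[\mathcal B:=\Big\{r\in L^1(0,T):\ 0\le r\le\alpha\text{ a.e.},\ \int_0^Tr\,dt\le\beta\Big\}.\]
It is \emph{optimal} if it minimizes \eqref{eq:cost} among the feasible pairs.
\end{definition}

For $K=0$, the choices $\beta=+\infty$ and $\alpha=+\infty$ give the two constraints of \cite{CMP}, where $u$ is the control of least norm producing the velocity. Optimal pairs exist when $\mathscr G$ is lower semicontinuous (Proposition \ref{prop:basic}).

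\begin{definition}[Regular exit costs]\label{def:regular}
We say that $\mathscr G$ is \emph{regular at} $\bar\mu$ if there are $\nu\in\mathscr P_c(\mathbb R^d)$ and $G\in C^2(\mathbb R^{2d})$ such that
\[\mathscr G(\mu)-\mathscr G(\bar\mu)\le\mathcal T_G(\mu,\nu)-\mathcal T_G(\bar\mu,\nu)+o(W_1(\mu,\bar\mu))\]
as $\mu\to\bar\mu$ among the measures supported in any fixed ball.
\end{definition}

\begin{example}\label{ex:regular}
The functional $\iint g\,d\mu\,d\mu$, with $g\in C^2$, is regular everywhere: take $G(x,y)=\int[g(x,x')+g(x',x)]\,d\bar\mu(x')$. Next, let $\mathscr S\subset\mathscr P_c(\mathbb R^d)$ be nonempty and $W_2$-compact, and set $d_{\mathscr S}(\mu):=\min_{\nu\in\mathscr S}W_2(\mu,\nu)$. Choosing $\nu$ nearest to $\bar\mu$ and $G=|x-y|^2$, we see that $d_{\mathscr S}^2$ is regular everywhere. By concavity of the square root, $d_{\mathscr S}$ is regular wherever it is positive.
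\end{example}

We now state the nondegeneracy condition. Consider the functions
\[h_0:=|A(x)^{\top}p|\ \text{ on }O_0:=\{A(x)^{\top}p\ne0\},\qquad h_j:=p\cdot f_j(x)\quad(1\le j\le m),\]
and let $O_j:=\{(x,p):f_j(x)\ne0\}$ for $j\ge1$. We have $\nabla_ph_j\ne0$ on $O_j$ for every $j$; for $j=0$ this follows from $p\cdot\nabla_ph_0=h_0$. For $\varrho\in\mathscr P_c(\mathbb R^{2d})$ we define
\[H_\varrho(x,p):=p\cdot f_0(x)+\int\big[p\cdot K(x,x')+p'\cdot K(x',x)+L(x,x')+L(x',x)\big]\,d\varrho(x',p').\]

\begin{definition}[Flatness]\label{def:flat}
Let $H\in C^\infty(\mathbb R^{2d})$. A point $z\in O_0$ is \emph{flat} for $H$ if $X_{h_0}^kH(z)=0$ for all $k\ge2$. A point $z\notin O_0$ is \emph{flat} for $H$ if $X_{h_j}^kH(z)=0$ for all $k\ge2$ and all $j\ge1$ such that $z\in O_j$.

The system is \emph{nonflat} if no $H_\varrho$ has a flat point with $p\ne0$. It is \emph{strongly nonflat} if no $H_\varrho$ has a flat point.
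\end{definition}

\begin{remark}\label{rem:constant}
If $A$ is constant, then $X_{h_j}^kH(z)$ is the $k$-th derivative at $s=0$ of $H(x+se,p)$, where $e=\nabla_ph_j(z)$. Flatness then means that $H$ is affine to infinite order along the line on which the control pushes.
\end{remark}

We shall work with measures on individual controls; see \cite{CLOS} for a general comparison of such formulations. Given a compact set $Y\subset\mathbb R^d$, let
\[\Omega:=\mathrm{supp}\,\mu_0\times L^1([0,T];U)\times Y.\]
A point $\omega=(x_\omega^0,u_\omega,y_\omega)$ is an \emph{agent}, and the label $y_\omega$ will be its assigned destination. We fix a Borel version of $(\omega,t)\mapsto u_\omega(t)$. A \emph{plan} is a probability measure $\pi$ on $\Omega$ with first marginal $\mu_0$. By Proposition \ref{prop:basic}, it determines a curve $x^\pi_\omega$ for every $\omega\in\Omega$ through
\begin{equation}\label{eq:flow}
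\dot x_\omega=f_0(x_\omega)+\int K(x_\omega,x_{\omega'})\,d\pi(\omega')+A(x_\omega)u_\omega,\qquad x_\omega(0)=x^0_\omega.
\end{equation}
Let $\mu_t^\pi$ be the law of $x^\pi_\omega(t)$ under $\pi$, and let $\theta_\pi(t):=\int|u_\omega(t)|\,d\pi$. We define $\mathscr J(\pi)$ by inserting $\mu^\pi_t$ and $\theta_\pi$ in \eqref{eq:cost}. Notice that $\theta_\pi$ is linear in $\pi$.

\begin{lemma}[Equivalence]\label{lem:equiv}
If $\theta_\pi\in\mathcal B$, there is a feasible pair with cost at most $\mathscr J(\pi)$. Conversely, every feasible $(\boldsymbol\mu,u)$ is \emph{represented} by a plan $\pi$, meaning that $\mu^\pi_t=\mu_t$ and $u_\omega(t)=u(t,x^\pi_\omega(t))$ a.e. The law of $(x^\pi_\omega(T),y_\omega)$ can be any probability measure on $\mathbb R^d\times Y$ with first marginal $\mu_T$.
\end{lemma}
\begin{proof}
Let $u(t,x)$ be the conditional expectation of $u_\omega(t)$ given $(t,x^\pi_\omega(t))=(t,x)$. It takes values in $U$, the pair $(\boldsymbol\mu^\pi,u)$ solves \eqref{eq:cont}, and its effort is at most $\theta_\pi$ by Jensen's inequality. For the converse, push forward the measure given by (F1) through $\gamma\mapsto(\gamma(0),u(\cdot,\gamma(\cdot)))$, and draw the label from its prescribed conditional law given $\gamma(T)$. The curves $\gamma$ are the solutions of \eqref{eq:flow} by uniqueness.
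\end{proof}

\section{A general rectifiability principle}\label{sec:rect}

This section is finite-dimensional. We first prove an abstract criterion, and then apply it to singular arcs.

\begin{definition}[Degenerate upper bounds]
Let $\varphi:\mathbb R^d\to\mathbb R$, let $h$ be smooth near $z=(x,p)$, and set $e=\nabla_ph(z)$, $a=\nabla_xh(z)$. We say that $\varphi$ is \emph{$h$-degenerate at $z$} if there is $C>0$ such that
\begin{equation}\label{eq:deg}
\varphi(x+w+se)\le\varphi(x)+p\cdot(w+se)-s\,a\cdot w-\frac{s^2}2\,a\cdot e+C\big(|w|^2+r^{5/2}\big)
\end{equation}
for all $w\in\mathbb R^d$ and $s\in\mathbb R$ with $r:=|w|+|s|\le1/C$.
\end{definition}

Semiconcavity would give \eqref{eq:deg} only with an additional term $Cs^2$.

\begin{theorem}[Rectifiability principle]\label{thm:rect}
Let $O\subset\mathbb R^{2d}$ be open, and let $h,F\in C^\infty(O)$ with $\nabla_ph\ne0$. Suppose that $h$ and $F$ are constant on a set $Z\subset O$, and that a function $\varphi$ is $h$-degenerate at every point of $Z$. Then
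\[\{z\in Z:\ X_h^kF(z)\ne0\text{ for some }k\ge1\}\]
is countably $(d-1)$-rectifiable.
\end{theorem}
\begin{proof}
On the subset where $k$ is the least such index, $X_h^{k-1}F$ is constant. After a countable decomposition, and replacing $F$ by $X_h^{k-1}F$, we may thus assume that $X_hF\ne0$ on $Z$. We may also assume that \eqref{eq:deg} holds on $Z$ with a single constant $C$.

Fix $\bar z\in Z$, write $X_h(\bar z)=(e,-a)$, and let $P$ be the orthogonal projection on $e^\perp$. Every $\zeta\in\mathbb R^{2d}$ has a unique decomposition
\[\zeta=s\,(e,-a)+(w,\eta),\qquad s\in\mathbb R,\quad w\in e^\perp,\quad\eta\in\mathbb R^d.\]
Define the linear map $\Lambda\zeta:=P\eta-(2C+1)w$, with values in $e^\perp\simeq\mathbb R^{d-1}$. We claim that there is $c>0$ such that
\[|\Lambda(z'-z)|\ge c\,|z'-z|\qquad\text{for all $z,z'\in Z$ near $\bar z$.}\]
This makes $Z$ locally a Lipschitz image of a subset of $\mathbb R^{d-1}$, and the theorem follows by taking a countable subcover.

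If the claim fails, there are $z_n,z_n'\in Z$ tending to $\bar z$, with $\varepsilon_n:=|z_n'-z_n|>0$, such that $(z_n'-z_n)/\varepsilon_n$ tends to a unit vector $\zeta$ with $\Lambda\zeta=0$. Since $h$ and $F$ are constant on $Z$, their differentials at $\bar z$ vanish on $\zeta$. For $h$ this reads
\begin{equation}\label{eq:tangent}
a\cdot w+e\cdot\eta=0.
\end{equation}
Estimate $\varphi(x_n')$ by \eqref{eq:deg} at $z_n$, with parameters $\varepsilon_ns$ and $\varepsilon_n(w+o(1))$. Estimate $\varphi(x_n)$ by \eqref{eq:deg} at $z_n'$, with parameters $-\varepsilon_ns$ and $-\varepsilon_n(w+o(1))$. Adding the two inequalities, dividing by $\varepsilon_n^2$ and passing to the limit, we get
\[(\eta-sa)\cdot(w+se)\le-2s\,a\cdot w-s^2a\cdot e+2C|w|^2.\]
By \eqref{eq:tangent} this reduces to $\eta\cdot w\le2C|w|^2$. On the other hand, $\Lambda\zeta=0$ gives $\eta\cdot w=(2C+1)|w|^2$. Hence $w=0$ and $P\eta=0$, and then $\eta=0$ by \eqref{eq:tangent}. Thus $\zeta=sX_h(\bar z)$ and $0=dF(\bar z)\zeta=sX_hF(\bar z)$. This forces $\zeta=0$, a contradiction.
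\end{proof}

We turn to a Bolza problem for one agent. Let $b(t,x)\in\mathbb R^d$ and $\ell(t,x)\in\mathbb R$ be continuous together with all their derivatives in $x$, with $b$ of at most linear growth. Let $\lambda\ge0$ be a bounded Borel function on $[0,T]$, let $G\in C^2(\mathbb R^{2d})$, and let $\psi$ be continuous on a compact set $Y$. We set $H(t,x,p):=p\cdot b(t,x)+\ell(t,x)$ and
\begin{equation}\label{eq:Phi}
\Phi(t,\bar x):=\inf\Big\{\int_t^T\big[\ell(\tau,x)+\lambda|u|\big]d\tau+G(x(T),y)-\psi(y)\Big\}.
\end{equation}
The infimum is over $y\in Y$ and measurable $u:[t,T]\to U$, with $\dot x=b(\tau,x)+A(x)u$ and $x(t)=\bar x$. By smooth dependence on the initial point, (F3) applies to $\Phi(t,\cdot)$.

An \emph{optimal agent} is a triple $(x(\cdot),u(\cdot),y)$ attaining $\Phi(0,x(0))$. Its restrictions attain $\Phi(t,x(t))$ for all $t$. Its \emph{costate} is defined by
\begin{equation}\label{eq:adj}
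-\dot p=\nabla_x\big[H(t,x,p)+p\cdot A(x)u\big],\qquad p(T)=\nabla_xG(x(T),y),
\end{equation}
and we write $z(t)=(x(t),p(t))$.

Let $x+\delta$ be the trajectory of another control $\tilde u$ on $[t,T]$, with $|\delta(t)|\le1$, and put
\[\mathcal E:=p\cdot A(x)(\tilde u-u)+\lambda(|\tilde u|-|u|),\qquad\mathcal Q:=p\cdot\big(A(x+\delta)-A(x)\big)(\tilde u-u).\]
By \eqref{eq:adj},
\[\frac{d}{d\tau}(p\cdot\delta)+\ell(\tau,x+\delta)-\ell(\tau,x)+\lambda(|\tilde u|-|u|)=\mathcal E+\mathcal Q+\mathcal R,\]
where $\mathcal R=O(|\delta|^2)$ is the first order Taylor remainder in $x$ of $H+p\cdot Au$. Integrating, and keeping the label $y$, we obtain
\begin{equation}\label{eq:compare}
\Phi(t,x(t)+\delta(t))-\Phi(t,x(t))\le p(t)\cdot\delta(t)+\int_t^T(\mathcal E+\mathcal Q+\mathcal R)\,d\tau+O(|\delta(T)|^2).
\end{equation}
The choice $\tilde u=u$ shows that $p(t)=\nabla\Phi(t,x(t))$ whenever this gradient exists. The choice $t=0$, $\delta(0)=0$, $\tilde u=u+\varepsilon(u'-u)$ with $\varepsilon\to0^+$ gives, for a.e. $t$, the usual condition
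\begin{equation}\label{eq:pmp}
u(t)\text{ minimizes }\ u'\mapsto p(t)\cdot A(x(t))u'+\lambda(t)|u'|\ \text{ on }U.
\end{equation}
If $u(t)$ is intermediate, \eqref{eq:pmp} means that
\begin{equation}\label{eq:tie}
A(x(t))^{\top}p(t)=-\lambda(t)\,u(t)/|u(t)|.
\end{equation}

\begin{definition}[Singular times]
Given an optimal agent and $n\ge1$, let $E_n$ be the set of times at which \eqref{eq:pmp} holds, $|u(t)|\ge1/n$, and $U$ contains the closed ball of radius $1/n$ about $u(t)$. A time $t\in\,]0,T[$ is \emph{singular} for the agent if it belongs to one of the sets $E_n\cap\{\lambda>0\}$, $E_n\cap\{\lambda=0\}$ and is a density point of that set.
\end{definition}

By Lebesgue's density theorem, almost every time at which the control is intermediate is singular.

\begin{theorem}[Rectifiability of singular arcs]\label{thm:arcs}
Fix $t\in\,]0,T[$, and let $Z_t$ be the set of the points $z(t)$ of all the optimal agents for which $t$ is singular. The points of $Z_t$ which are not flat for $H(t,\cdot)$ form a countably $(d-1)$-rectifiable set.
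\end{theorem}
\begin{proof}
Consider one such agent, and let $E\subset E_n$ be the set of which $t$ is a density point. If $\lambda(t)>0$, then $z(t)\in O_0$ by \eqref{eq:tie}, and we set $h=h_0$ and $\vartheta=A(x)^{\top}p/h_0(z)$. If $\lambda(t)=0$, we take any $j\ge1$ with $z(t)\in O_j$, and we set $h=h_j$ and $\vartheta=\mathbf e_j$. In both cases, at times close to $t$,
\[A(x)\vartheta=\nabla_ph(z),\qquad\nabla_\xi\big[p\cdot A(\xi)\vartheta\big]_{|\xi=x}=\nabla_xh(z).\]
Moreover, $h(z(\tau))=\lambda(\tau)$ for $\tau\in E$ by \eqref{eq:tie}. In particular $h$ is constant on $Z_t$.
\par\medskip\par
\emph{Step 1: $\Phi(t,\cdot)$ is $h$-degenerate at $z(t)$.}
Write $X_h(z(t))=(e,-a)$. Let $r=|w|+|s|$ be small, and let $\rho:=2n|s|$. By density, $\mathscr L^1(E\cap[t,t+\rho])\ge n|s|$. So there is a monotone Lipschitz function $\sigma$ on $[t,T]$ with
\[\sigma(t)=s,\qquad\sigma=0\ \text{ on }[t+\rho,T],\qquad|\dot\sigma|\le\chi_E/n.\]
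We apply \eqref{eq:compare} with $\delta(t)=w+se$ and $\tilde u=u+\dot\sigma\vartheta$, which takes values in $U$.

We have $\mathcal E=0$. Indeed, if $\lambda(t)=0$, both $\lambda$ and $A^{\top}p$ vanish on $E$. If $\lambda(t)>0$, then on $E$ we have $u=-|u|\vartheta$, $|\tilde u|=|u|-\dot\sigma$ and $p\cdot A\vartheta=\lambda$.

Since $z(\cdot)$ is Lipschitz, $\dot\delta=\dot\sigma e+O(\rho+|\delta|)$ on $[t,t+\rho]$. Gronwall's lemma gives, on this interval, first $\delta=O(r)$ and then
\[\delta=w+\sigma e+O(r^2),\qquad\mathcal Q=\dot\sigma\,a\cdot(w+\sigma e)+O(r^2).\]
Therefore
\[\int_t^{t+\rho}(\mathcal Q+\mathcal R)\,d\tau=-s\,a\cdot w-\frac{s^2}2\,a\cdot e+O(r^3).\]
On $[t+\rho,T]$ we have $\tilde u=u$, hence $\mathcal Q=0$ and $\delta=O(|w|+r^2)$. Now \eqref{eq:compare} yields \eqref{eq:deg}.\hfill$\diamond$
\par\medskip\par
\emph{Step 2: the case $\lambda(t)>0$.}
Since $\dot z=X_H+\sum_{i\ge1}u_iX_{h_i}$, for a.e. $\tau$ near $t$ we have
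\begin{equation}\label{eq:hdot}
\frac{d}{d\tau}h(z(\tau))=-X_hH(\tau,z(\tau))+\sum_{i=1}^mu_i(\tau)\,X_{h_i}h(z(\tau)).
\end{equation}
The first term on the right is continuous. The sum is bounded, and it vanishes on $E$, because there $\sum u_iX_{h_i}=-|u|X_{h_0}$. So $h_0(z(\cdot))$ is differentiable at $t$, with derivative $-X_{h_0}H(t,z(t))$.

For two agents which are singular at $t$, the functions $h_0(z(\cdot))$ agree with $\lambda$, hence with each other, on a set of density one at $t$. Their derivatives at $t$ are therefore equal. This shows that $F:=X_{h_0}H(t,\cdot)$ is constant on $Z_t$, and Theorem \ref{thm:rect} gives the conclusion.\hfill$\diamond$
\par\medskip\par
\emph{Step 3: the case $\lambda(t)=0$.}
Now $h_1,\dots,h_m$ all vanish on $Z_t$. Fix $j\ge1$. The points of $Z_t\cap O_j$ at which $X_{h_j}h_i\ne0$ for some $i\ge1$ form a countably $(d-1)$-rectifiable set, by Theorem \ref{thm:rect} with $F=h_i$.

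At the remaining points of $Z_t\cap O_j$, the sum in \eqref{eq:hdot}, written for $h=h_j$, tends to zero as $\tau\to t$. So $h_j(z(\cdot))$ has derivative $-X_{h_j}H(t,z(t))$ at $t$. This derivative is zero, since $h_j(z(\cdot))$ vanishes on $E$. We apply Theorem \ref{thm:rect} to these points with $F=X_{h_j}H(t,\cdot)$, and take the union over $j$.
\end{proof}

\section{Sparsity of optimal controls}\label{sec:sparse}

\subsection{The price of the control}

We show that an optimal population consists of optimal agents.

\begin{proposition}[Individual optimality]\label{prop:price}
Let $(\boldsymbol\mu,u)$ be optimal, and let $\mathscr G$ be regular at $\mu_T$. There are a plan $\bar\pi$ representing $(\boldsymbol\mu,u)$ and a problem of the form \eqref{eq:Phi}, with $G$ as in Definition \ref{def:regular}, such that
\begin{enumerate}
\item $H(t,\cdot)=H_{\varrho_t}$, where $\varrho_t\in\mathscr P_c(\mathbb R^{2d})$ has first marginal $\mu_t$;
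\item $\lambda\ge\kappa$, and $\theta$ maximizes $r\mapsto\int_0^T(\lambda-\kappa)r\,dt$ on $\mathcal B$;
\item $\bar\pi$-a.e. agent is optimal for \eqref{eq:Phi}.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $G,\nu$ be as in Definition \ref{def:regular}, and let $Y=\mathrm{supp}\,\nu$. Choose a representing plan $\bar\pi$ such that $(x_\omega(T),y_\omega)$ is optimal for $\mathcal T_G(\mu_T,\nu)$, where $x_\omega:=x_\omega^{\bar\pi}$. Let $\mathcal P$ be the convex set of plans whose label has law $\nu$. By Lemma \ref{lem:equiv}, $\bar\pi$ minimizes $\mathscr J$ among the $\pi\in\mathcal P$ with $\theta_\pi\in\mathcal B$. Set
\begin{align*}
b(t,x)&:=f_0(x)+\int K(x,x')\,d\mu_t(x'),\\
\ell(t,x)&:=\int\big[p_\omega(t)\cdot K(x_\omega(t),x)+L(x,x_\omega(t))+L(x_\omega(t),x)\big]\,d\bar\pi(\omega),
\end{align*}
where each $p_\omega$ solves \eqref{eq:adj} along $(x_\omega,u_\omega,y_\omega)$. This is a linear system for the family $\{p_\omega\}$ with bounded coefficients, so Picard iteration gives a unique bounded Borel solution. Item (1) holds with $\varrho_t$ the law of $(x_\omega(t),p_\omega(t))$. For a bounded function $\lambda$, define
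\[\mathcal C_\lambda(\omega):=\int_0^T\big[\ell(t,x_\omega)+\lambda|u_\omega|\big]dt+G(x_\omega(T),y_\omega).\]
By Gronwall's lemma, $\mathcal C_\lambda$ is Lipschitz on $\Omega$.
\par\medskip\par
\emph{Step 1: $\int\mathcal C_\kappa\,d(\pi-\bar\pi)\ge0$ whenever $\pi\in\mathcal P$ and $\theta_\pi\in\mathcal B$.}
Let $\pi_\varepsilon=\bar\pi+\varepsilon(\pi-\bar\pi)$, $\mu^\varepsilon_t=\mu_t^{\pi_\varepsilon}$ and $\delta_\omega=x_\omega^{\pi_\varepsilon}-x_\omega$. By Proposition \ref{prop:basic}, $\delta_\omega$ and $W_1(\mu_t^\varepsilon,\mu_t)$ are uniformly $O(\varepsilon)$. Taylor's formula gives
\begin{gather*}
\int\ell\,d(\mu_t^\varepsilon-\mu_t)=\varepsilon\int\ell(t,x_\omega)\,d(\pi-\bar\pi)+\int\nabla\ell(t,x_\omega)\cdot\delta_\omega\,d\bar\pi+O(\varepsilon^2),\\
\dot\delta_\omega=D_x[b+Au_\omega](t,x_\omega)\,\delta_\omega+\int K(x_\omega,\cdot)\,d(\mu_t^\varepsilon-\mu_t)+O(\varepsilon^2).
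\end{gather*}
Let $\Delta(t)$ be the increment of $\iint L$ from $\mu_t$ to $\mu_t^\varepsilon$. Using \eqref{eq:adj} and the definition of $\ell$, we find
\begin{align*}
\frac d{dt}\int p_\omega\cdot\delta_\omega\,d\bar\pi+\Delta(t)
&=\int\ell\,d(\mu_t^\varepsilon-\mu_t)-\int\nabla\ell(t,x_\omega)\cdot\delta_\omega\,d\bar\pi+O(\varepsilon^2)\\
&=\varepsilon\int\ell(t,x_\omega)\,d(\pi-\bar\pi)+O(\varepsilon^2).
\end{align*}
Since $\pi_\varepsilon$ induces a coupling of $\mu_T^\varepsilon$ and $\nu$, the regularity of $\mathscr G$ gives
\[\mathscr G(\mu_T^\varepsilon)-\mathscr G(\mu_T)\le\varepsilon\int G(x_\omega(T),y_\omega)\,d(\pi-\bar\pi)+\int p_\omega(T)\cdot\delta_\omega(T)\,d\bar\pi+o(\varepsilon).\]
As $\delta_\omega(0)=0$, we conclude that $0\le\mathscr J(\pi_\varepsilon)-\mathscr J(\bar\pi)\le\varepsilon\int\mathcal C_\kappa\,d(\pi-\bar\pi)+o(\varepsilon)$.\hfill$\diamond$
\par\medskip\par
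\emph{Step 2: construction of $\lambda$.}
Let $M$ be a Lipschitz constant of $\mathcal C_\kappa$ with respect to the control. For $q\in L^1(0,T)$ define
\[\Theta(q):=\inf_{\pi\in\mathcal P,\ r\in\mathcal B}\Big\{\int\mathcal C_\kappa\,d(\pi-\bar\pi)+M\big\|(\theta_\pi-r-q)^+\big\|_{L^1}\Big\}.\]
Given $\pi$ and $r$, multiply all the controls by $r(t)/\theta_\pi(t)$ at the times when $\theta_\pi>r$. The new plan belongs to $\mathcal P$ and has effort $\min\{\theta_\pi,r\}\in\mathcal B$. The integral of $\mathcal C_\kappa$ changes by at most $M\|(\theta_\pi-r)^+\|_{L^1}$. Hence $\Theta(0)=0$ by Step 1.

The function $\Theta$ is convex, Lipschitz and nonincreasing, so it has a subgradient $-\lambda_0\in L^\infty$ at $0$, with $\lambda_0\ge0$. Taking $q=\theta_\pi-r$, we get
\[\int\mathcal C_\kappa\,d(\pi-\bar\pi)+\int_0^T\lambda_0(\theta_\pi-r)\,dt\ge0\qquad\text{for all }\pi\in\mathcal P,\ r\in\mathcal B.\]
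Let $\lambda:=\kappa+\lambda_0$. The choice $\pi=\bar\pi$ gives (2). The choice $r=\theta$ shows that $\bar\pi$ minimizes $\int\mathcal C_\lambda\,d\pi$ on the whole of $\mathcal P$.\hfill$\diamond$
\par\medskip\par
\emph{Step 3: proof of (3).}
The function $c(x,y):=\inf_{u'}\mathcal C_\lambda(x,u',y)$ is Lipschitz. Choosing nearly optimal controls which are constant on the cells of a fine partition of $\mathrm{supp}\,\mu_0\times Y$, we deduce from Step 2 that $\int\mathcal C_\lambda\,d\bar\pi\le\mathcal T_c(\mu_0,\nu)$. Let $\varphi,\psi$ be given by (F2). Then $\mathcal C_\lambda(\omega)-\psi(y_\omega)\ge\varphi(x_\omega^0)$ on all of $\Omega$, with equality $\bar\pi$-a.e. This is (3).
\end{proof}

\subsection{The sparsity theorem}

\begin{theorem}[Sparsity outside a set of codimension one]\label{thm:main}
Assume that the system is nonflat. Let $(\boldsymbol\mu,u)$ be optimal, with $\mathscr G$ regular at $\mu_T$, and let $\lambda,\Phi$ be given by Proposition \ref{prop:price}. There are countably $(d-1)$-rectifiable Borel sets $\Sigma_t\subset\mathbb R^d$ such that, for a.e. $t$ and $\mu_t$-a.e. $x\notin\Sigma_t$,
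\begin{enumerate}
\item $\nabla\Phi(t,x)$ exists, and $u(t,x)$ minimizes $u'\mapsto\nabla\Phi(t,x)\cdot A(x)u'+\lambda(t)|u'|$ on $U$;
\item $u(t,x)\in\{0\}\cup\partial U$, unless both $\lambda(t)=0$ and $\nabla\Phi(t,x)=0$.
\end{enumerate}
If $\kappa>0$, or if the system is strongly nonflat, the exception in (2) can be dropped.
\end{theorem}
\begin{proof}
By Theorem \ref{thm:arcs} and (F3), there is a countable union $\Sigma_t$ of Lipschitz images of $\mathbb R^{d-1}$ which contains the projection on $\mathbb R^d$ of the nonflat points of $Z_t$, as well as the points where $\Phi(t,\cdot)$ is not differentiable.

The conditions defining singular times are Borel in $(\omega,t)$. By Proposition \ref{prop:price} and Fubini's theorem, the following therefore holds for a.e. $t$ and $\bar\pi$-a.e. $\omega$: the agent is optimal, $u_\omega(t)=u(t,x_\omega(t))$ satisfies \eqref{eq:pmp}, and $t$ is singular if this control is intermediate.

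Suppose that $x_\omega(t)\notin\Sigma_t$. Then $p_\omega(t)=\nabla\Phi(t,x_\omega(t))$, which gives (1). If the control is intermediate, then $(x_\omega(t),p_\omega(t))$ belongs to $Z_t$, so it is flat for $H_{\varrho_t}$. This is impossible for a strongly nonflat system. For a nonflat system it forces $p_\omega(t)=0$, and then $\lambda(t)=0$ by \eqref{eq:tie}, which is impossible if $\kappa>0$. Since $x_\omega(t)$ has law $\mu_t$, the proof is complete.
\end{proof}

For the unit ball, a control in $\{0\}\cup\partial U$ has norm $0$ or $1$, so the effort counts the agents.

\begin{corollary}[Threshold structure]\label{cor:ball}
In Theorem \ref{thm:main}, let $U$ be the closed unit ball, and suppose that $\kappa>0$ or that the system is strongly nonflat. Then $S_t:=\{x\notin\Sigma_t:u(t,x)\ne0\}$ satisfies
\[\mu_t(S_t)\le\theta(t)\le\alpha\qquad\text{for a.e. }t.\]
Up to a $\mu_t$-null set, $|u|=1$ and $|A^{\top}\nabla\Phi|\ge\lambda(t)$ on $S_t$, while $|A^{\top}\nabla\Phi|\le\lambda(t)$ outside $S_t\cup\Sigma_t$.
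\end{corollary}

\subsection{Genericity}

Flatness does not involve $T$, $U$, $\alpha$, $\beta$, $\kappa$, $\mu_0$ or $\mathscr G$. So the residual sets below serve for all these data at once. The argument adapts the classical proof that a generic smooth function is nowhere analytic.

\begin{theorem}[Generic nonflatness]\label{thm:generic}
Let $(f_0,A,K,L)$ be any system.
\begin{enumerate}
\item For a residual set of $g\in C_b^\infty(\mathbb R^d;\mathbb R^d)$, the system $(f_0+g,A,K,L)$ is nonflat.
\item For a residual set of $V\in C_b^\infty(\mathbb R^d)$, the system with running cost $L(x,x')+V(x)$ is strongly nonflat.
\end{enumerate}
\end{theorem}
\begin{proof}
We prove (1). The perturbation adds $p\cdot g(x)$ to $H_\varrho$. Let $h$ be one of $h_0,\dots,h_m$, and let $O$ be the corresponding open set. Cover $O\cap\{p\ne0\}$ by countably many compact subsets, on each of which some $p_i$ and some $\partial_{p_j}h$ never vanish. Fix one such set $Q$ and an integer $n$. The numbers
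\[M_k:=\sup\big\{|X_h^kH_\varrho(z)|:\ z\in Q,\ \mathrm{supp}\,\varrho\subset\{|z'|\le n\}\big\},\]
computed for the unperturbed system, are finite. It suffices to show that
\[\mathcal O:=\big\{g:\ \text{for every $z\in Q$ there is $k\ge2$ with }|X_h^k(p\cdot g)(z)|>M_k\big\}\]
is open and dense, and then to intersect over $h$, $Q$ and $n$.

Openness follows from the compactness of $Q$. For density, fix $g$ and $k\ge2$, and let
\[g_N:=g+N^{-k+1/2}\cos(Nx_j)\,\mathbf e_i.\]
Then $g_N\to g$ in $C_b^{k-1}$. For $l\in\{k,k+1\}$ we have, uniformly on $Q$,
\[X_h^l\big(p_i\cos(Nx_j)\big)=p_i\,(N\partial_{p_j}h)^l\cos^{(l)}(Nx_j)+O(N^{l-1}).\]
At each point, one of the two values of $l$ gives $|\cos^{(l)}(Nx_j)|\ge1/\sqrt2$. For this $l$ and large $N$ we get $|X_h^l(p\cdot g_N)|\ge cN^{1/2}$, with $c>0$ independent of the point. Hence $g_N\in\mathcal O$ for large $N$. Since $k$ is arbitrary, $\mathcal O$ is dense.

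In (2) the perturbation adds $V(x)$ and a constant to $H_\varrho$. The same proof applies without the factor $p_i$, and so without the restriction $p\ne0$.
\end{proof}

\section{Formation of clusters}\label{sec:cluster}

One could hope that, for generic data and absolutely continuous $\mu_0$, the sets $\Sigma_t$ carry no mass. This is false.

\begin{theorem}[Stable failure of sparsity]\label{thm:cluster}
Let $d=m=1$, $U=[-1,1]$, $A=1$, $K=0$, $\mathscr G=0$, $T=6$, $\alpha=1/2$, $\beta=+\infty$ and $\kappa\in[0,1]$. Let $\mu_0$ be uniform on $[10,11]$, and let $L(x,x')=x^2+V(x)$. Assume that $f_0$, $V$ and their first two derivatives are bounded by $10^{-3}$. Then, for every optimal pair, $\mu_t$ is a Dirac mass for $t\in[4,5]$, and $u(t,\cdot)=-1/2$ on it for a.e. $t\in[4,5]$.
\end{theorem}
\begin{proof}
We apply Proposition \ref{prop:price} with $G=0$, and consider only optimal agents starting in $[10,11]$. They remain in $[3,18]$, and
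\[-\dot p=f_0'(x)p+2x+V'(x),\qquad p(T)=0.\]
Hence $0\le p\le220$, and $p>1$ on $[0,5]$. By \eqref{eq:pmp}, a.e. on $[0,5]$ we have $u_\omega\in[-1,0]$, with $u_\omega=-1$ if $p_\omega>\lambda$ and $u_\omega=0$ if $p_\omega<\lambda$. Since $\theta\le1/2$, it follows that $\lambda>\kappa$ a.e. on $[0,5]$. Proposition \ref{prop:price}(2) then gives
\begin{equation}\label{eq:half}
\int u_\omega(t)\,d\bar\pi=-\frac12\qquad\text{for a.e. }t\in[0,5].
\end{equation}

For two agents, set $D=x_1-x_2$ and $P=p_1-p_2$. By \eqref{eq:pmp}, $P(u_1-u_2)\le0$. By Taylor's formula, the terms containing $f_0$ in $(DP)'$ are at most $\frac12(p_1+p_2)10^{-3}D^2$, while the running cost contributes at most $-(2-10^{-3})D^2$. Thus $(DP)'\le-D^2$, and
\[D(t)P(t)\ge\int_t^TD^2\,d\tau.\]
So agents which meet stay together, and their order is preserved. Moreover, $x_1>x_2$ implies $p_1>p_2$, and hence $u_1=-1$ or $u_2=0$. In particular, $x_1(0)\ge x_2(0)$ implies $u_1\le u_2$ a.e. on $[0,5]$.

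Now let agent $1$ start in the top quarter of $[10,11]$ and agent $2$ in the bottom quarter. At least three quarters of the agents start below the first, and at least three quarters start above the second. By \eqref{eq:half},
\[\tfrac34u_1-\tfrac14\le-\tfrac12\le\tfrac34u_2,\qquad\text{that is,}\qquad u_1\le-\tfrac13,\quad u_2\ge-\tfrac23.\]
As long as $D>0$ we also have $u_1=-1$ or $u_2=0$, so $u_1-u_2\le-1/3$ and $\dot D\le-1/4$. Since $D(0)\le1$, the two agents have met by time $4$, together with all those between them. Hence $\mu_t$ is a Dirac mass for $t\ge4$, and \eqref{eq:half} gives the value of the control.
\end{proof}

\begin{remark}[The dimension is sharp]
Take $f_0=V=0$ and add $d-1$ coordinates which do not move, uniformly distributed on $[0,1]^{d-1}$. The system is strongly nonflat by Remark \ref{rem:constant}. The same proof shows that, for a.e. $t\in[4,5]$, the whole population receives an intermediate control and is uniformly distributed on a cube of dimension $d-1$.
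\end{remark}

\begin{remark}[Nonflatness cannot be omitted]
Let $f_0,K,L$ vanish, let $A=\mathrm{Id}$, and let $U$ be the unit ball. Take $\kappa=1$, $\alpha=1/2$, $\beta=+\infty$ and $\mathscr G(\mu)=-2\int x_1\,d\mu$. Then $\mathscr J\ge\mathscr G(\mu_0)-T/2$, with equality for $u\equiv\mathbf e_1/2$. This intermediate control is therefore optimal for every $\mu_0$.
\end{remark}

\section{A special case: the minimum time problem}\label{sec:time}

Let $\mathscr S$ be as in Example \ref{ex:regular}, let $\varepsilon>0$, and consider the target $\{d_{\mathscr S}\le\varepsilon\}$.

\begin{corollary}
Assume that $(f_0,A,K,0)$ is nonflat, and let $(\boldsymbol\mu,u)$ be a feasible pair which reaches the target in the minimum time $T>0$. Then (1) and (2) of Theorem \ref{thm:main} hold. If $K=0$, the exception in (2) concerns only agents which end exactly at their assigned destination.
\end{corollary}
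\begin{proof}
A feasible pair with $d_{\mathscr S}<\varepsilon$ at time $T$ would have reached the target earlier. Hence $(\boldsymbol\mu,u)$ is optimal for $L=0$, $\kappa=0$ and $\mathscr G=d_{\mathscr S}^2$. If $K=0$, then $\ell=0$ and \eqref{eq:adj} is homogeneous. So $p_\omega(t)=0$ implies $2(x_\omega(T)-y_\omega)=p_\omega(T)=0$.
\end{proof}

\section{Application to advertising and alignment models}\label{sec:appl}

In this section $U$ is the closed unit ball.

\begin{example}[Interacting voters]
In the advertising model of \cite[Section 8]{CMP}, the point $x$ is the opinion of a voter, $L=0$, $\kappa=1$ and $\mathscr G=d_{\mathscr S}$. The drift suggested there is $f_0(x)=cx$. We let this trend saturate for extreme opinions and add a bounded confidence interaction:
\[f_0(x)=c\,(\tanh x_1,\dots,\tanh x_d),\quad c\ne0,\qquad K(x,x')=e^{-|x-x'|^2}(x'-x),\qquad A=\mathrm{Id}.\]
For $p\ne0$, the function $s\mapsto H_\varrho(x+sp/|p|,p)$ is real analytic and tends to $\pm c\sum_i|p_i|$ as $s\to\pm\infty$. It is not affine, so the system is nonflat by Remark \ref{rem:constant}.

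Corollary \ref{cor:ball} thus applies to every optimal campaign with $\mu_T\notin\mathscr S$. Outside $\Sigma_t$, such a campaign addresses at full strength a mass at most $\alpha$ of voters, those with the largest $|\nabla\Phi|$, and ignores the others. Through the term $p'\cdot K(x',x)$, this index accounts for the influence of a voter on the rest of the population.
\end{example}

\begin{example}[Cucker--Smale alignment]
Let $x=(q,v)\in\mathbb R^{2m}$, let $\phi$ be smooth and bounded, and set
\[f_0=(v,0),\qquad K=\big(0,\phi(q-q')(v'-v)\big),\qquad Au=(0,u),\qquad L=|v-v'|^2.\]
This is a mean-field version of the optimal control problem of \cite{CFPT}. Each $H_\varrho$ is the sum of $2|v|^2$ and a function affine in $v$. So $X_{h_j}^2H_\varrho=4$ for every $j$, and the system is strongly nonflat. Corollary \ref{cor:ball} applies for every such $\phi$, every $\kappa\ge0$ and every regular exit cost.
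\end{example}

With the linear drift $cx$, constant $A$ and no interaction, every point is flat. In this case concentrating is never worse than spreading, provided that voters with the same opinion can be addressed separately. This is a variant of the classical bang-bang principle.

\begin{proposition}[Linear systems]
Let $f_0(x)=Bx$ for a matrix $B$, let $A$ be constant, and let $K=0$, $L=0$. For every plan there is another one, with the same effort and the same final measure, whose controls take values in $\{0\}\cup\partial U$.
\end{proposition}
\begin{proof}
Write $u_\omega=a_0\bar u$, with $a_0\in[0,1]$ and $|\bar u|=1$. Given $a_n$, let $w_n=\min\{a_n,1-a_n\}$. By the Hobby--Rice theorem \cite{HR}, any $d$ integrable functions are orthogonal to some function with values $\pm1$ and at most $d$ sign changes. So we can choose such a function $\sigma_n$ with
\[\int_0^T\sigma_nw_n\,e^{-tB}A\bar u\,dt=0.\]
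These sign functions form a compact subset of $L^1$, so the choice can be made measurably. Let $a_{n+1}=a_n\pm\sigma_nw_n$, each with probability $1/2$.

Then $a_n$ is a martingale with values in $[0,1]$, and $\sum_n\mathbb E\|w_n\|_{L^2}^2\le T$. It therefore converges in $L^2$ to some $a_\infty$ with values in $\{0,1\}$. The control $a_\infty\bar u$ leads to the same final point as $u_\omega$, and $\mathbb E\,a_\infty(t)=\mathbb E\,a_0(t)$ for a.e. $t$.
\end{proof}

\appendix
\section{Mechanical systems}\label{sec:mech}

Let $x=(q,v)\in\mathbb R^{2m}$ and $Au=(0,u)$, and suppose that forces and costs depend only on the positions:
\[f_0=(v,\hat f(q)),\qquad K=(0,\hat K(q,q')),\qquad L=\hat L(q,q').\]
Then $H_\varrho=p_q\cdot v+\hat H(q,p_v)$, where $\hat H$ is a Hamiltonian of the first order system $(\hat f,\mathrm{Id},\hat K,\hat L)$ on $\mathbb R^m$. Every point is flat, in accordance with the fact that singular arcs have order at least two \cite{CCC}. Theorem \ref{thm:rect} still applies, with a different function $h$.

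\begin{theorem}
Assume that $(\hat f,\mathrm{Id},\hat K,\hat L)$ is nonflat. Let $(\boldsymbol\mu,u)$ be optimal, with $\mathscr G$ regular at $\mu_T$. For a.e. $t$ such that $\lambda(t)>0$, we have $u(t,\cdot)\in\{0\}\cup\partial U$ $\mu_t$-a.e. outside a countably $(2m-1)$-rectifiable set.
\end{theorem}
\begin{proof}
As in Theorem \ref{thm:main}, it suffices to show that $Z_t$ is countably $(2m-1)$-rectifiable when $\lambda(t)>0$. Let $\vartheta=p_v/|p_v|$. Since $\dot p_v=-p_q$ and $\dot p_q=-\nabla_q\hat H$, both $\vartheta$ and $|p_v|$ are of class $C^2$ near $t$. The first two derivatives of $|p_v|$ are $-h$ and $F$, where
\[h:=\vartheta\cdot p_q,\qquad F:=\frac{|p_q|^2-h^2}{|p_v|}+\vartheta\cdot\nabla_q\hat H.\]
For two agents which are singular at $t$, the functions $|p_v|$ agree on a set accumulating at $t$. Hence $h$ and $F$ are constant on $Z_t$. We have
\[\nabla_xh=0,\qquad e:=\nabla_ph=(\vartheta(t),-\dot\vartheta(t)),\qquad X_h^kF=D_q^{k+1}\hat H[\vartheta,\dots,\vartheta]\quad(k\ge1).\]
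By nonflatness and Theorem \ref{thm:rect}, it remains to prove that $\Phi(t,\cdot)$ is $h$-degenerate on $Z_t$.

Let $E\subset E_n$ be as in the proof of Theorem \ref{thm:arcs}, let $r=|w|+|s|$ be small, and put $\rho=(12n|s|)^{1/2}$. Choose subsets $E',E''$ of $E$, each of measure $\rho/4$, in the first and in the last third of $[t,t+\rho]$. A suitable multiple $\gamma$ of $\chi_{E''}-\chi_{E'}$ satisfies
\[|\gamma|\le1/n,\qquad\int\gamma\,d\tau=0,\qquad\int(\tau-t)\gamma\,d\tau=s.\]
Use \eqref{eq:compare} with $\tilde u=u+\gamma\vartheta$ and $\delta(t)=w+se$. Then $\mathcal E=\mathcal Q=0$, and $\mathcal R=O(|\delta_q|^2)$ because $H$ is affine in $v$. From $\ddot\delta_q=\gamma\vartheta+O(|\delta_q|)$ we get $\delta_q=O(r)$ on $[t,t+\rho]$. Moreover,
\[\int\gamma\vartheta\,d\tau=s\dot\vartheta(t)+O(\rho^3),\qquad\int(t+\rho-\tau)\gamma\vartheta\,d\tau=-s\vartheta(t)+O(\rho^3),\]
so that $\delta(t+\rho)=w+O(r^{3/2})$. The error terms in \eqref{eq:compare} are thus $O(\rho r^2+|w|^2+r^3)$, which gives \eqref{eq:deg}.
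\end{proof}

\section{Basic estimates}\label{sec:basic}

\begin{proposition}\label{prop:basic}
For every plan $\pi$, system \eqref{eq:flow} has a unique bounded Borel solution. There is $C>0$, independent of the plans, such that
\[|x_\omega^\pi(t)|\le C,\qquad|x_\omega^\pi(t)-x_\omega^{\pi'}(t)|\le C\,|\pi-\pi'|(\Omega).\]
If $\mathscr G$ is narrowly lower semicontinuous on the measures supported in any fixed ball, an optimal pair exists.
\end{proposition}
\begin{proof}
Linear growth and Gronwall's lemma bound $\sup_\omega|x_\omega(t)|$ a priori. On the resulting ball the data are bounded and Lipschitz, so Picard iteration gives existence and uniqueness. The function $D(t)=\sup_\omega|x_\omega^\pi(t)-x_\omega^{\pi'}(t)|$ satisfies
\[D(t)\le C\int_0^t\big[D(\tau)+|\pi-\pi'|(\Omega)\big]\,d\tau,\]
whence the second estimate.

For the last assertion, give the controls the weak $L^2$ topology, which has the same Borel sets and makes $\Omega$ compact. A minimizing sequence of plans has a subsequence $\pi_n$ converging narrowly to some $\pi$, with $\mu_t^{\pi_n}$ converging uniformly in $W_1$. Then $x_\omega^{\pi_n}$ converges uniformly in $(t,\omega)$. The limit is continuous in $\omega$, because the dynamics is affine in the control, and so it equals $x_\omega^\pi$. Finally, $\int_I\theta_\pi\le\liminf_n\int_I\theta_{\pi_n}$ for every interval $I$. Hence $\theta_\pi\in\mathcal B$ and $\pi$ is a minimizer, and we conclude by Lemma \ref{lem:equiv}.
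\end{proof}

\end{document}
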